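# CONVEXITY IN THE APPROXIMATION OF ELLIPTICAL DISTRIBUTIONS, AND PRINCIPAL POINTS WITH PRESCRIBED PROBABILITIES

Claude

*Autonomous unpublished manuscript*

The loss in approximating a $p$-variate random vector $X$ by a random vector $Y$ is their squared Wasserstein distance. We study this loss when $X$ is elliptical, with a bounded density generator $g$ such that $g^{-1/m}$ is convex for some $m\ge p$, $m>2$. This covers the normal distribution, the uniform distribution inside an ellipsoid, and the $t$ distribution with $\nu\ge p$, $\nu>2$ degrees of freedom. There are three main results. (1) For every $Y$ with finite second moments, the loss is convex in the mean and covariance matrix of $X$. For $p=2$ this needs no condition beyond finite variance, while for the $t$ distribution with $2<\nu<p-1$ it is false. (2) If $g$ is also positive, every such $Y$ has exactly one nearest member in the elliptical family. (3) If $X$ is spherical and $k\le p+1$, finding the best $k$ points with prescribed probabilities is a convex problem. Every local minimum is global, an eigenvalue test decides optimality, and for positive $g$ the solution is unique up to orthogonal transformations.

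*AMS subject classifications.* Primary 62H05, 62H30; secondary 49Q22, 60E15.

*Key words and phrases.* Brascamp–Lieb inequality, principal points, self-consistency, Wasserstein distance.

## 1. Introduction

The $k$ principal points of a random vector $X$ minimize the expected squared distance from $X$ to the nearest point [Flury (1990)]. Tarpey, Li and Flury (1995) proved that for elliptical $X$ they span a leading principal component subspace. Their proof treats the points as the support of a discrete random vector $Y$ and minimizes, in effect,
$$W^2(X,Y)=\min E\|X-Y\|^2,$$
where the minimum is over all joint distributions with the given marginals. They closed by pointing to the lack of methods for two tasks: proving uniqueness of high-dimensional patterns, and estimation.

Each task leads to a minimization of $W^2$. In the first, $X$ is fixed and the support of $Y$ moves. In the second, $Y$ represents data, and principal points are computed from a fitted elliptical model, as in Flury (1993). Fitting by $W$ is natural here. By the triangle inequality, the principal points of the model have a root mean squared error for $Y$ within $2W(X,Y)$ of the best possible, for all $k$ at once.

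Neither problem looks convex. As a function of the points, or of a square root of the covariance matrix, the loss is a quadratic *minus* a convex function. We show that, under a condition on the generator, the loss is convex in the covariance matrix itself, whatever the distribution of $Y$. For spherical $X$ and $k\le p+1$ points with fixed probabilities, it follows that the loss is convex in the squared distances between the points.

When $Y$ belongs to the same elliptical family as $X$, there is a closed formula for $W$ [Gelbrich (1990)], and convexity is a known matrix inequality [see Bhatia, Jain and Lim (2019)]. For general $Y$, the theory of minimum Wasserstein estimation takes uniqueness of the best fit as an assumption [Bernton, Jacob, Gerber and Robert (2019)].

For the spherical normal distribution, Tarpey (1998) conjectured that $p+1$ principal points form a regular simplex, and Gou and Long (2026a) proved this for three points. As Gou and Long (2026b) explain, the version with equal norms follows from Mulgund (2026), and the version with three equal probabilities from Khot and Naor (2009). We allow any prescribed probabilities, for which there is usually no symmetric candidate.

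The closest earlier result comes from spin glasses. Chen, Ho and Issa [(2026), Proposition 5.5] proved that a Gaussian free energy is concave on covariance matrices invariant under a symmetry group. The normal case of Theorem 3.1(a) is a close counterpart, with prescribed probabilities in place of symmetry. The main advances here are the nonnormal case, with a nearly sharp dependence on dimension, and strict convexity for arbitrary $Y$. Our analytic input is the matrix-valued log-concavity of Raufi (2013) and Cordero-Erausquin (2019).

Section 2 develops a variance inequality on the boundaries of a polyhedral partition. Section 3 proves the convexity theorem, and Section 4 applies it to principal points. Section 5 uses the $t$ distribution to show how far the hypothesis can be relaxed. Section 6 lists what remains unsettled.

## 2. Preliminaries

Throughout, $p\ge2$, and random vectors have values in $\mathbb R^p$ and finite second moments. The letters $c$ and $C$ denote positive constants. We fix a spherical vector $Z$ and put $X_{\mu,\Psi}=\mu+\Psi^{1/2}Z$ for positive semidefinite $\Psi$. Its covariance matrix is $E[Z_1^2]\Psi$.

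Let $M(X,Y)=\max E[X'Y]$, again over all joint distributions. It is continuous in each argument with respect to $W$. If $E[Y]=0$, then
$$W^2(X_{\mu,\Psi},Y)=\|\mu\|^2+E[Z_1^2]\operatorname{tr}\Psi+E\|Y\|^2-2M(Z,\Psi^{1/2}Y).\tag{2.1}$$
By sphericity, $M(Z,BY)$ depends on the $p\times p$ matrix $B$ only through $B'B$.

**DEFINITION 2.1.** *Condition* (C) holds if $Z$ has a bounded density $g(\|x\|^2/2)$ and $g^{-1/m}:[0,\infty)\to(0,\infty]$ is convex for some $m\ge p$ with $m>2$. *Condition* (C+) holds if, in addition, $g$ is positive everywhere.

Every log-concave $g$ satisfies (C). The $t$ distribution with $\nu\ge p$, $\nu>2$ satisfies (C+) with $m=(p+\nu)/2$. Under (C), boundedness and integrability force $g(s)^{-1/m}\ge c(1+s)$, so $g(s)=O(s^{-m})$.

Put $G(s)=\int_s^\infty g$ and $H(s)=\int_s^\infty G$. We call $g$ *regular* if, for some $m\ge p$ with $m>2$, it is continuous, positive and $O(s^{-m})$, and
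$$w=H^{-1/(m-2)}\quad\text{is convex}.$$
Functions of $s$ are also read as functions of $x$ through $s=\|x\|^2/2$; thus $\nabla G=-gx$. The symbols $w'$ and $w''$ denote derivatives in $s$. If $g$ is regular or satisfies (C), then $G$ and $\|x\|^2g$ are $O(\|x\|^{-p})$.

**LEMMA 2.1.** (a) *Under* (C+), *$g$ may be taken to be regular.*

(b) *If* (C) *holds, or if $p=2$, then $Z$ is a $W$-limit of spherical vectors with regular generators.*

**PROOF.** (a) Convexity makes $g$ continuous, after a change at $s=0$ if necessary. By Borell (1975) and Brascamp and Lieb (1976), if $f(s,u)^{-1/a}$ is convex and $a>1$, then $(\int f(s,u)\,du)^{-1/(a-1)}$ is convex. Apply this to $g(s+u)$ and then to $G(s+u)$ on $s,u\ge0$.

(b) Under (C), define $g_n$ by $g_n(s)^{-1/m}=\inf_u\{g(u)^{-1/m}+n|s-u|\}$. After normalization these generators satisfy (C+). They converge to $g$ almost everywhere and are bounded by $C(1+s)^{-m}$. Since $m>1+p/2$, the second moments converge too.

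For $p=2$, approximate $Z$ using continuous positive generators that are proportional to $e^{-s}$ for large $s$. For each of them $gH/G^2$ is bounded. Convexity of $w$ means $(m-2)gH\le(m-1)G^2$, which holds for $m$ close to 2. □

For $v_1,\dots,v_k\in\mathbb R^p$ and $b\in\mathbb R^k$, put
$$z_i(x)=v_i'x-b_i,\qquad \varphi=\max_i z_i,\qquad D_i=\{z_i=\varphi\}.$$
If $Y$ takes the value $v_i$ with probability $\pi_i>0$, Kantorovich duality gives
$$M(Z,Y)=\min_bJ(v,b),\qquad J(v,b)=E\varphi(Z)+\sum_i\pi_ib_i.\tag{2.2}$$
This holds for any random vector in place of $Z$. If $Z$ has a density and the $v_i$ are distinct, then $b$ is a minimizer exactly when $\Pr[Z\in D_i]=\pi_i$ for all $i$. In that case $(Z,\nabla\varphi(Z))$ is the unique optimal coupling [Aurenhammer, Hoffmann and Aronov (1998), Villani (2009)].

Call $(v,b)$ *proper* if the $v_i$ are distinct and every $D_i$ has interior points. Proper pairs form an open set. Let $\sigma_{ij}$ be $(p-1)$-dimensional measure on $D_i\cap D_j$, divided by $\|v_i-v_j\|$. For a list $a=(a_1,\dots,a_k)$ of numbers, vectors or functions, $[a]$ denotes the jump $a_i-a_j$ on $D_i\cap D_j$. We abbreviate $\sum_{i<j}\int\cdots d\sigma_{ij}$ to $\int\cdots d\sigma$. The cells are connected through their facets, so for $a\in\mathbb R^k$ the jump $[a]$ vanishes $\sigma$-almost everywhere only if $a$ is constant.

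For $a\in\mathbb R^k$ and a compactly supported Lipschitz field $\psi$, the divergence theorem gives
$$\sum_ia_i\int_{D_i}\operatorname{div}\psi\,dx=-\int[a]\,[v]'\psi\,d\sigma.\tag{2.3}$$
In particular, $[v][v]'\sigma$ is the distributional Hessian of $\varphi$. If $g$ is regular or satisfies (C), a cutoff in (2.3) also gives
$$\sum_ia_iE[Z\,1\{Z\in D_i\}]=\int[a][v]\,G\,d\sigma.\tag{2.4}$$

To smooth the partition, put $r_i^\varepsilon=e^{z_i/\varepsilon}/\sum_le^{z_l/\varepsilon}$ and $\kappa_{ij}^\varepsilon=r_i^\varepsilon r_j^\varepsilon/\varepsilon$.

**LEMMA 2.2.** *If $\psi$ is continuous and $O(\|x\|^{-p})$, then $\int\psi\kappa_{ij}^\varepsilon\,dx\to\int\psi\,d\sigma_{ij}$ as $\varepsilon\to0$, locally uniformly on proper pairs. The limit is continuous in $(v,b)$.*

**PROOF.** Let $(v,b)$ tend to a proper pair as $\varepsilon\to0$. Use as coordinates $t=(z_i-z_j)/\varepsilon$ and orthonormal coordinates $y$ on the hyperplane $z_i=z_j$, centered at its point nearest the origin. With $\lambda(t)=e^t/(1+e^t)^2$, the integral equals
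$$\|v_i-v_j\|^{-1}\iint\psi\,(r_i^\varepsilon+r_j^\varepsilon)^2\lambda(t)\,dt\,dy.$$
The integrand is dominated by $C\lambda(t)(1+\|y\|)^{-p}$.

In the limiting pair, no third function $z_l$ agrees with $z_i$ on the whole hyperplane. Otherwise one of $z_i,z_j,z_l$ would be a convex combination of the other two, and its cell would have no interior. Thus $r_i^\varepsilon+r_j^\varepsilon$ tends to the indicator of $D_i\cap D_j$ for almost every $y$. Convergence along all such sequences gives both assertions. □

The next formulas are of the kind used by Pollard (1982). Dots denote derivatives in $t$.

**LEMMA 2.3.** *Let $(v(t),b+t\beta)$ be a smooth path of proper pairs.*

(a) *If $\beta=0$, and $g$ is regular or satisfies* (C), *then $\dot J=\int[\dot v]'[v]\,G\,d\sigma$.*

(b) *If $g$ is regular, then $J$ is twice continuously differentiable along the path, and*
$$\ddot J=\int([\dot v]'x-[\beta])^2g\,d\sigma+\int[\ddot v]'[v]\,G\,d\sigma.$$

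**PROOF.** For (a), differentiate under the expectation and use (2.4). For (b), replace $\varphi$ by $\varepsilon\log\sum e^{z_i/\varepsilon}$. The second derivative becomes
$$\sum_{i<j}\int(\dot z_i-\dot z_j)^2\kappa_{ij}^\varepsilon g\,dx+\sum_i\int r_i^\varepsilon\,\ddot v_i'x\,g\,dx.$$
By Lemma 2.2 and (2.4), this converges locally uniformly to the stated expression. □

We use the following form of Theorem 4 of Cordero-Erausquin (2019). Let $K$ be an integrable $C^2$ function on $\mathbb R^n$ whose values are positive definite $d\times d$ matrices. Suppose that, for a continuous positive definite $n\times n$ matrix function $S$ and all $u_1,\dots,u_n\in\mathbb R^d$,
$$\sum_{a,b}u_b'\{\partial_a\partial_bK-(\partial_bK)K^{-1}(\partial_aK)\}u_a\le-\sum_{a,b}S_{ab}\,u_b'Ku_a.\tag{2.5}$$
Then every bounded $C^1$ function $F:\mathbb R^n\to\mathbb R^d$ satisfies
$$\min_{h\in\mathbb R^d}\int(F-h)'K(F-h)\le\int\sum_{a,b}(S^{-1})_{ab}(\partial_aF)'K(\partial_bF).$$

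**LEMMA 2.4.** *Let $\ell_1,\dots,\ell_k$ be affine functions on $\mathbb R^n$, and put $r_i=e^{\ell_i}/\sum_j e^{\ell_j}$. Let $U$ be $C^2$, with positive definite Hessian and $\int e^{-U}<\infty$. For bounded $C^1$ functions $F_1,\dots,F_k$, write $F_{ij}=F_i-F_j$. Then*
$$\min_{h\in\mathbb R^k}\sum_{i<j}\int(F_{ij}-h_i+h_j)^2r_ir_je^{-U}\le\sum_{i<j}\int(\nabla F_{ij})'(\nabla^2U)^{-1}(\nabla F_{ij})\,r_ir_je^{-U}.$$

**PROOF.** Let $K_0=\operatorname{diag}(r)-rr'$, restricted to vectors with sum zero. Then $u'K_0u=\sum_{i<j}r_ir_j(u_i-u_j)^2$ is the variance of $u$ under the probabilities $r$. The derivatives of $K_0$ are higher cumulants involving the variables $\gamma_a(i)=\partial_a\ell_i$.

At a given point, center all $\gamma_a$ and $u_a$ under $r$, and put $T=\sum_a\gamma_au_a$. For any $h$ we have $\sum_ah'(\partial_aK_0)u_a=\operatorname{Cov}(T,h)$. Hence the subtracted term on the left of (2.5) equals $\operatorname{Var}T$. The other term is a sum of fourth cumulants and equals
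$$\operatorname{Var}T-\sum_{a,b}\{E[\gamma_a\gamma_b]E[u_au_b]+E[\gamma_au_b]E[\gamma_bu_a]\}.$$
So for $K_0$ the left side of (2.5) is
$$-\tfrac12\sum_{i,j}r_ir_j\Big(\sum_a\{\gamma_a(i)u_a(j)+\gamma_a(j)u_a(i)\}\Big)^2\le0.$$
The matrix in braces in (2.5) is $K\partial_b(K^{-1}\partial_aK)$. Therefore $K=e^{-U}K_0$ satisfies (2.5) with $S=\nabla^2U$. □

For two cells, the next lemma is the dimensional Brascamp–Lieb inequality of Nguyen (2014), which sharpens one of Bobkov and Ledoux (2009). Milman and Xu (2025) used other inequalities of Brascamp–Lieb type on partitions to study the stability of bubbles.

**LEMMA 2.5.** *Let $(v,b)$ be proper and $m\ge p$. Let $q$ be $C^2$, with positive definite Hessian and $q(x)\ge c(1+\|x\|^2)$. For every compactly supported $C^1$ function $F:\mathbb R^p\to\mathbb R^k$,*
$$(m-1)\min_{h\in\mathbb R^k}\int[F-h]^2q^{-m}d\sigma\le\int[\nabla F]'(\nabla^2q)^{-1}[\nabla F]\,q^{1-m}d\sigma.$$

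**PROOF.** In each limit below, the left side is the minimum of a quadratic polynomial in $h$. Its coefficients converge, and its limiting quadratic part is positive definite modulo constants, so the minima converge. In particular, we may assume $m>p$.

On the half-space of points $\xi=(y,\tau)$ with $y\in\mathbb R^p$ and $\tau>0$, write $x=y/\tau$ and put
$$U=\tau q(x)-(m-p)\log\tau,\qquad \tilde F(\xi)=F(x),\qquad \ell_i=(v_i'y-b_i\tau)/\varepsilon.$$
The Hessian of $U$ in the direction $(a,\alpha)$ is
$$(a-\alpha x)'\nabla^2q\,(a-\alpha x)/\tau+(m-p)\alpha^2/\tau^2.$$
The derivative of $\tilde F_{ij}$ in that direction is $(\nabla F_{ij})'(a-\alpha x)/\tau$. Hence
$$(\nabla\tilde F_{ij})'(\nabla^2U)^{-1}\nabla\tilde F_{ij}=\tau^{-1}(\nabla F_{ij})'(\nabla^2q)^{-1}\nabla F_{ij}.$$

Lemma 2.4 remains valid on the half-space. To see this, take a closed ball in it with center $\xi_0$ and radius $\rho$. Let $\chi$ be a smooth cutoff, compactly supported in the half-space and equal to 1 near the ball. For large $n$, the potential
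$$\chi U+n(\|\xi-\xi_0\|^2-\rho^2)_+^3$$
has a positive definite Hessian on all of $\mathbb R^{p+1}$. Apply Lemma 2.4 to this potential and $\chi\tilde F$. Let $n\to\infty$, and then let the balls increase to the half-space.

In the coordinates $(x,\tau)$,
$$\varepsilon^{-1}r_ir_je^{-U}\,dy\,d\tau=\tau^{m-1}e^{-\tau q(x)}\kappa_{ij}^{\varepsilon/\tau}(x)\,dx\,d\tau.$$
Let $\varepsilon\to0$, using Lemma 2.2 for each $\tau$. The coordinates in its proof give
$$\int e^{-\tau q}\kappa_{ij}^{\varepsilon/\tau}dx\le C\tau^{-(p-1)/2}e^{-c\tau},$$
which justifies dominated convergence. Integration in $\tau$ now produces $\Gamma(m)q^{-m}$ on the left and $\Gamma(m-1)q^{1-m}$ on the right. □

Now let $g$ be regular. Then $w$ is $C^2$, $w'>0$, and
$$G=(m-2)w'w^{1-m},\qquad g=(m-2)\{(m-1)(w')^2w^{-m}-w''w^{1-m}\}.\tag{2.6}$$
Put $\omega=(m-1)w'w^{-m}$. Since $w\ge c(1+s)$, we have $(1+\|x\|^2)\omega\le CG$.

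**LEMMA 2.6.** *Let $g$ be regular, $(v,b)$ proper and $A$ symmetric. Put $u_i(x)=v_i'Ax-\beta_i$, where $\beta\in\mathbb R^k$ minimizes $\int[u]^2\omega\,d\sigma$. Then*
$$\Delta:=\int\|A[v]\|^2G\,d\sigma-\int[u]^2g\,d\sigma\ge0.$$
*Moreover, let $\zeta:\mathbb R^p\to\mathbb R^k$ be $C^1$ and supported in $\|x\|\le R$, and put*
$$L(\zeta)=\int\big([v]'A[\nabla\zeta]+\omega w^{m-1}[\beta][\zeta]\big)\,d\sigma.$$
*Then, with $C_R$ depending only on $R$, $g$, $m$ and $p$,*
$$L(\zeta)^2\le C_R\,\Delta\int([\zeta]^2+\|[\nabla\zeta]\|^2)\,d\sigma.\tag{2.7}$$

**PROOF.** Take $q(x)=w(\|x\|^2/2)$, so that $\nabla^2q=w'I+w''xx'$. By the Cauchy–Schwarz inequality, for a vector $a$ and a number $\alpha$,
$$(a+w''\alpha x)'(\nabla^2q)^{-1}(a+w''\alpha x)\le\|a\|^2/w'+w''\alpha^2.\tag{2.8}$$

Let $\chi_n(x)=\chi(x/n)$, where $\chi$ is a smooth cutoff with values in $[0,1]$ that equals 1 on the unit ball. For large $n$, define $\beta^n$ and $u^n$ as in the statement, but with weight $\chi_n\omega$. Then $[\beta^n]\to[\beta]$, and $\int\chi_n\omega[u^n][h]\,d\sigma=0$ for all $h\in\mathbb R^k$.

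Apply Lemma 2.5 to $F=\chi_nw'u^n+\eta$, where $\eta=w^{m-1}\zeta$. By the orthogonality just noted, its left side is at least
$$\int\{(m-1)\chi_n^2(w')^2w^{-m}[u^n]^2+2\chi_n\omega[u^n][\eta]\}\,d\sigma.$$
Bound its right side by (2.8) with $\alpha=\chi_n[u^n]$. Move the term containing $w''$ to the left, multiply by $m-2$ and use (2.6). The result is
$$\int\{\chi_n^2g[u^n]^2+2(m-2)\chi_n\omega[u^n][\eta]\}\,d\sigma\le\int G\,\big\|\chi_nA[v]+[u^n]\nabla\chi_n+[\nabla\eta]/w'\big\|^2d\sigma.$$

The term $[u^n]\nabla\chi_n$ is bounded and tends to zero. Letting $n\to\infty$ and using $\nabla\zeta_i=w^{1-m}\nabla\eta_i-\omega\eta_ix$, we obtain
$$0\le\Delta+2(m-2)L(\zeta)+\int G\,(w')^{-2}\|[\nabla\eta]\|^2d\sigma.$$
Taking $\zeta=0$ gives $\Delta\ge0$. Replacing $\zeta$ by its real multiples gives (2.7). □

## 3. Convexity for elliptical distributions

**THEOREM 3.1.** *Let $Y$ be any random vector with finite second moments, and let $P$ be the orthogonal projection onto the span of the support of $Y-E[Y]$.*

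(a) *If* (C) *holds, or if $p=2$, then $W^2(X_{\mu,\Psi},Y)$ is a convex function of $(\mu,\Psi)$.*

(b) *If* (C+) *holds, it is strictly convex on every segment along which $\mu$ or $P\Psi P$ varies. In particular, it is strictly convex if $Y$ is not concentrated on a hyperplane.*

**PROOF.** By Lemma 2.1 we may assume that $g$ is regular, and by translation that $E[Y]=0$. In view of (2.1), we must study the concavity of $M(Z,\Psi^{1/2}Y)$.

This quantity depends only on $P\Psi P$, so consider a segment with endpoints $\Psi_j=P\Psi_jP$, $j=0,1$. Let $\Psi$ be its midpoint and $\mathcal V$ the range of $\Psi$. We can write $\Psi_1-\Psi_0=2\Psi^{1/2}A\Psi^{1/2}$, with $A$ symmetric and with range in $\mathcal V$. Rename $\Psi^{1/2}Y$ as $Y$; its support now spans $\mathcal V$. It suffices to show that
$$f(t)=M\big(Z,(I+2tA)^{1/2}Y\big),\qquad |t|<\tfrac12,$$
is concave, and strictly concave if $A\ne0$.

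*Step 1. Concavity.* Suppose first that $Y$ has finite support $y_1,\dots,y_k$, and put $v_i(t)=(I+2tA)^{1/2}y_i$. Then
$$\dot v_i=A_tv_i,\qquad \ddot v_i=-A_t^2v_i,\qquad A_t=A(I+2tA)^{-1}.$$
At a given $t$, let $b$ attain the minimum in (2.2). Let $\beta$ and $\Delta(t)$ be given by Lemma 2.6 for $(v(t),b)$ and $A_t$.

The function $h\mapsto J(v(t+h),b+h\beta)$ is at least $f(t+h)$, with equality at $h=0$. By Lemma 2.3(b), its second derivative there is $-\Delta(t)$. Hence
$$\limsup_{h\to0}h^{-2}\{f(t+h)+f(t-h)-2f(t)\}\le-\Delta(t)\le0.\tag{3.1}$$
Since $f$ is continuous, it is concave. For general $Y$, take finitely supported $Y_n$ in $\mathcal V$ with $W(Y_n,Y)\to0$ and pass to the limit.

*Step 2. A sequence with vanishing deficit.* Suppose that $f$ is affine on a nondegenerate compact interval. If the deficits $\Delta_n(t)$ of infinitely many $Y_n$ exceeded some $c>0$ throughout this interval, then (3.1) would make $f(t)+ct^2/2$ concave there, which is impossible. So along a subsequence there are $t_n\to t_*$ with $\Delta_n(t_n)\to0$.

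Write $\varphi_n$ and $L_n$ for the corresponding objects, and suppress $n$ in $v,z,\beta,\sigma$. Formula (2.4), with $G$ replaced by $\min\{G,G(R^2/2)\}$, gives
$$\int_{\|x\|\ge R}\|[v]\|^2G\,d\sigma\le E\big[Z'\nabla\varphi_n(Z)\,1\{\|Z\|>R\}\big].\tag{3.2}$$
The right side is bounded for $R\ge0$ and tends to zero as $R\to\infty$, uniformly in $n$. As $G>0$, (2.7) shows that $L_n(\zeta^n)\to0$ whenever the $\zeta^n$ are supported in a fixed ball and satisfy $|[\zeta^n]|+\|[\nabla\zeta^n]\|\le C\|[v]\|$ on the facets.

*Step 3. The corrections $\beta$ tend to zero.* For a compactly supported $C^2$ field $\psi$, take
$$\zeta_i=v_i'\psi-(\operatorname{div}\psi)z_i.$$
On the facets $[z]=0$, so $[\zeta]=[v]'\psi$ and
$$[v]'A_{t_n}[\nabla\zeta]=\sum_{a,b,l}(A_{t_n})_{ab}\big([v]_b[v]_l\,\partial_a\psi_l-[v]_a[v]_b\,\partial_l\psi_l\big).$$
This has $\sigma$-integral zero, because $[v][v]'\sigma=\nabla^2\varphi_n$ and distributional derivatives commute.

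Choose $\psi=\chi_Rw^{1-m}A_{t_n}x$, with $\chi_R$ the cutoff from Lemma 2.6. Then, for every $R$,
$$\int\chi_R\,\omega\,[\beta]\,[v]'A_{t_n}x\,d\sigma=L_n(\zeta)\to0.$$
Without $\chi_R$ this integral equals $N_n^2:=\int\omega[\beta]^2d\sigma$, by the normal equations for $\beta$. Since $\|x\|^2\omega\le CG$, it follows that
$$N_n^2\le o(1)+CN_n\Big(\int_{\|x\|\ge R}\|[v]\|^2G\,d\sigma\Big)^{1/2}.$$
By (3.2), $N_n\to0$.

*Step 4. Conclusion.* Let $h$ be bounded and Lipschitz, and let $\chi$ be smooth with compact support. Take $\zeta_i=h(v_i)\chi$. By Step 3 the term of $L_n(\zeta)$ containing $\beta$ tends to zero. So (2.3) gives
$$\int h(\nabla\varphi_n)\operatorname{tr}(A_{t_n}\nabla^2\chi)\,dx\to0.$$
The maps $\nabla\varphi_n$ converge in probability to the monotone optimal map $T$ from $Z$ to $(I+2t_*A)^{1/2}Y$ [Villani (2009), Corollary 5.23]. Like them, $T$ depends only on the component of $x$ in $\mathcal V$. Therefore
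$$\int_{\mathcal V}h(T(x))\operatorname{tr}(A_{t_*}\nabla^2\chi)\,dx=0\tag{3.3}$$
for all test functions $\chi$ on $\mathcal V$.

Let $d=\dim\mathcal V$. Choose $x_0,\dots,x_d\in\mathcal V$ whose images $y_j=T(x_j)$ are affinely independent and lie in the support of $T(Z)$. Put $e_j=y_0-y_j$ for $j\geq1$, and $h(y)=(\delta-\|y-y_0\|)_+$.

Where $h(T(x))>0$, the inequality $(T(x)-y_j)'(x-x_j)\ge0$ gives $e_j'x\ge-\delta\|x\|-C$. The $e_j$ form a basis of $\mathcal V$. So, for small $\delta$, the vector $\theta_0=\sum_je_j$ satisfies $\theta_0'x\ge c\|x\|-C$ on this set.

For $\theta\in\mathcal V$ near $\theta_0$, we may thus use $\chi=e^{-\theta'x}$ in (3.3), by a cutoff. This gives
$$\theta'A_{t_*}\theta\int_{\mathcal V}h(T(x))e^{-\theta'x}dx=0.$$
The integral is positive, so the quadratic form vanishes on an open subset of $\mathcal V$. Hence $A_{t_*}=0$, and $A=0$. □

Part (a) passes to $W$-limits of spherical distributions. For instance, it holds for the uniform distribution on the surface of a sphere.

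**COROLLARY 3.2.** *Under* (C+), *every $Y$ has exactly one nearest $X_{\mu,\Psi}$. The parameters fitted to the empirical distribution of an independent sample from $Y$ converge almost surely to those fitted to $Y$.*

**PROOF.** The loss is continuous and tends to infinity with $\|\mu\|^2+\operatorname{tr}\Psi$, so a minimizer exists. By (2.1), replacing $\Psi$ by $P\Psi P$ strictly lowers the loss unless the two matrices agree. Uniqueness now follows from Theorem 3.1(b). The empirical distributions converge almost surely in $W$. Thus the fitted parameters are bounded, and each of their limit points is a minimizer for $Y$. □

No assumption is made here that $Y$ is elliptical. The fit can be found by convex minimization even when the model is wrong.

Following Tarpey and Flury (1996), $Y$ is *self-consistent* for $X$ if $E[X\mid Y]=Y$.

**COROLLARY 3.3.** *Suppose* (C) *holds or $p=2$, and fix a distribution for $Y$. The matrices $\Psi$ for which some coupling makes $Y$ self-consistent for $X_{0,\Psi}$ form a convex set.*

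**PROOF.** By Strassen (1965), such a coupling with $X$ exists exactly when $E\varphi(Y)\le E\varphi(X)$ for all convex $\varphi$. Maxima of finitely many affine functions suffice.

This is equivalent to $M(Y,V)\le M(X,V)$ for all finitely supported $V$ [see Wiesel and Zhang (2023)]. Indeed, one direction is (2.2). For the other, let $V=v_I$, where $I$ is an index maximizing $z_i(Y)$. Then
$$E\varphi(Y)+E[b_I]\le M(Y,V)\le M(X,V)\le E\varphi(X)+E[b_I].$$
By Theorem 3.1, each condition $M(Y,V)\le M(X_{0,\Psi},V)$ defines a convex set of matrices. □

## 4. Principal points with prescribed probabilities

Fix positive probabilities $\pi_1,\dots,\pi_k$, and let $Y$ take the value $y_i$ with probability $\pi_i$. We call $y_1,\dots,y_k$ *$\pi$-principal points* of $Z$ if they minimize $W^2(Z,Y)$. Ordinary principal points are $\pi$-principal points for the probabilities of their own domains of attraction.

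For distinct points $y_i$, let $D_1,\dots,D_k$ be the optimal cells from (2.2), and put
$$\gamma_{ij}=\int G\,d\sigma_{ij}.$$
For the standard normal distribution $G=g$. In that case $\gamma_{ij}$ is the Gaussian area of the common boundary of $D_i$ and $D_j$, divided by $\|y_i-y_j\|$.

**THEOREM 4.1.** *Suppose $Z$ satisfies* (C) *and $k\le p+1$.*

(a) *Among configurations with $\sum\pi_iy_i=0$, the loss is a convex function of the squared distances $\delta_{ij}=\|y_i-y_j\|^2$. Every local minimum over $(y_1,\dots,y_k)$ is a global minimum.*

(b) *Under* (C+), *the $\pi$-principal points are unique up to an orthogonal transformation.*

(c) *Distinct points $y_1,\dots,y_k$ are $\pi$-principal points if and only if $y_i=E[Z\mid Z\in D_i]$ for all $i$ and*
$$\sum_{i<j}\gamma_{ij}(h_i-h_j)^2\le\sum_{i<j}\pi_i\pi_j(h_i-h_j)^2\qquad\text{for all }h\in\mathbb R^k.\tag{4.1}$$

**PROOF.** Translating the points shows that every local minimum satisfies $\sum\pi_iy_i=0$. Fix affinely independent $a_1,\dots,a_k$ with $\sum\pi_ia_i=0$, and let $P$ project onto their span. Every centered configuration has the form $y_i=O\Psi^{1/2}a_i$, where $O$ is orthogonal and $\Psi=P\Psi P$ is positive semidefinite. The matrix $\Psi$ and the array $\delta$ determine each other linearly. The loss is
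$$E\|Z\|^2+\sum_{i<j}\pi_i\pi_j\delta_{ij}-2M(Z,Y).$$
By Theorem 3.1 and (2.1), it is convex in $\Psi$, and strictly convex under (C+).

With $O$ fixed, nearby matrices $\Psi$ give nearby configurations. Hence a local minimum in the points is a local minimum in $\Psi$. The loss is continuous and tends to infinity with $\operatorname{tr}\Psi$, so a minimum exists. This proves (a) and (b).

For (c), the condition on the means is necessary, since moving the points to the cell means would otherwise lower the loss. Assume that it holds. Then the configuration is centered, and (2.4) gives
$$\sum_{i<j}\gamma_{ij}\delta_{ij}=E[Z'Y]=E\|Y\|^2=\sum_{i<j}\pi_i\pi_j\delta_{ij}.\tag{4.2}$$

The minimizer $b$ in (2.2) is unique once we require $\sum b_i=0$. Indeed, two minimizers give the same $\nabla\varphi$ almost everywhere on the interior of $\{g>0\}$. That set is connected and meets the interior of every cell.

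Let $\Psi^*$ and $\delta^*$ describe another centered configuration, and put
$$v_i(t)=O\{(1-t)\Psi+t\Psi^*\}^{1/2}a_i.$$
This path is continuous on $[0,1]$. It is smooth on $(0,1)$, where the matrix in braces has a fixed range. Since $J\ge\sum\pi_i(b_i-\min_jb_j)$, the normalized minimizers $b(t)$ are bounded, and so they tend to $b$ as $t\downarrow0$.

The change in $M$ from $0$ to $t$ lies between
$$J(v(t),b(t))-J(v(0),b(t))\quad\text{and}\quad J(v(t),b)-J(v(0),b).$$
By Lemmas 2.2 and 2.3(a), both equal $\frac t2\sum_{i<j}\gamma_{ij}(\delta^*_{ij}-\delta_{ij})+o(t)$. Using (4.2), the right derivative of the loss at $t=0$ is therefore
$$\sum_{i<j}(\pi_i\pi_j-\gamma_{ij})\,\delta_{ij}^*.$$
By convexity, the points are optimal exactly when this is nonnegative for every $\delta^*$. Splitting $\delta_{ij}^*$ into coordinates shows that this is (4.1). □

Condition (4.1) asks whether a single $k\times k$ matrix is positive semidefinite. Thus global optimality can be checked from the candidate alone.

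**COROLLARY 4.2.** *Suppose $Z$ satisfies* (C) *and $2\le k\le p+1$.*

(a) *Any $k$ self-consistent points that span $k-1$ dimensions are $\pi$-principal points for the probabilities $\pi$ of their domains of attraction.*

(b) *For equal probabilities, a centered regular simplex of suitable size is optimal.*

(c) *Under* (C+), *a set as in* (a), *or a set of $k$ principal points, is determined by its probabilities up to an orthogonal transformation.*

**PROOF.** The domains of attraction are the cells with $b_i=\|y_i\|^2/2$. By (2.4) and self-consistency,
$$\sum_{i<j}\gamma_{ij}(y_i-y_j)(y_i-y_j)'=E[ZY']=E[YY'].$$
So (4.1) holds with equality whenever $h_i$ is an affine function of $y_i$. For affinely independent points this includes every $h$, which proves (a).

For a centered regular simplex, symmetry shows that each cell mean is the same positive multiple of its vertex. One rescaling makes the simplex self-consistent, and (b) follows from (a). Part (c) follows from Theorem 4.1(b). □

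Tarpey, Li and Flury (1995) reported a self-consistent tetrahedron with side about 1.94 for the trivariate standard normal distribution. By Corollary 4.2, it is the unique best approximation by four equally likely points, up to orthogonal transformations.

## 5. Example: the multivariate $t$ distribution

For $p\geq3$, Theorem 3.1(a) needs some condition on the generator. The following result says that $\|Z\|$ cannot be too dispersed.

**THEOREM 5.1.** *Let $p\ge3$, and let $g$ be continuous and positive. If $W^2(X_{0,\Psi},Y)$ is convex in $\Psi$ for every finitely supported $Y$, then*
$$E\|Z\|\;E\|Z\|^{-1}\le\frac{p-1}{p-2}.\tag{5.1}$$

**PROOF.** By approximation, convexity holds for every $Y$. Write $Z=(Z_1,R\Theta)$, where $\Theta$ is uniform on the unit sphere of $\mathbb R^{p-1}$ and independent of $(Z_1,R)$. For a unit vector $e$ and $|t|<1$, put
$$X_t=\big(\sqrt{1-t^2}\,Z_1+tR\,e'\Theta,\ R\Theta\big).$$
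This belongs to the elliptical family, and its matrix $\Psi$ is affine in $t$.

Let $Y=(\delta S\,1\{e'\Theta^*>a\},\Theta^*)$, where $\Theta^*$ is a copy of $\Theta$ and $S$ is an independent fair sign. Then $(M(X_t,Y)-E[R])/\delta$ is concave in $t$.

We have $E[R\Theta'\Theta^*]\le E[R]$, with equality only if $\Theta^*=\Theta$. The set of couplings is compact. Hence, as $\delta\downarrow0$, the quotient tends to the largest contribution of the first coordinate among couplings with $\Theta^*=\Theta$. Given $\Theta=\theta$ with $e'\theta>a$, that contribution is
$$\min_\alpha E\big|\sqrt{1-t^2}\,Z_1+tR\,e'\theta-\alpha\big|.$$
Divide by $\Pr[e'\Theta>a]$ and let $a\uparrow1$. We find that $\min_\alpha E|\sqrt{1-t^2}\,Z_1+tR-\alpha|$ is concave in $t$. It is also even, so it is largest at $t=0$. With $u=t/\sqrt{1-t^2}\neq0$, this gives
$$\min_\alpha E|Z_1+u(R-\alpha)|-E|Z_1|\le\tfrac12u^2E|Z_1|.\tag{5.2}$$

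The density of $(Z_1,R)$ is proportional to $r^{p-2}g((z^2+r^2)/2)$. For each $r$, the integral
$$\int(|z+h|-|z|)\,g((z^2+r^2)/2)\,dz$$
is nonnegative, increases with $|h|$, and is asymptotic to $g(r^2/2)h^2$ as $h\to0$.

Divide (5.2) by $u^2$ and apply Fatou's lemma as $u\to0$, along a subsequence on which the minimizing $\alpha$ converges in $[-\infty,\infty]$. An infinite limit would make the left side diverge. Writing $I_j=\int_0^\infty r^jg(r^2/2)\,dr$, we obtain
$$I_p-\frac{I_{p-1}^2}{I_{p-2}}=\min_\alpha\int_0^\infty(r-\alpha)^2r^{p-2}g\,dr\le\int_0^\infty r^{p-2}G\,dr=\frac{I_p}{p-1}.$$
This is (5.1), because $E\|Z\|=I_p/I_{p-1}$ and $E\|Z\|^{-1}=I_{p-2}/I_{p-1}$. □

For the $t$ distribution with $\nu>2$ degrees of freedom, the left side of (5.1) is $\rho(p)\rho(\nu)$, where
$$\rho(n)=\frac{\Gamma((n+1)/2)\,\Gamma((n-1)/2)}{\Gamma(n/2)^2}.$$
The function $\rho$ is strictly decreasing, because $(\log\Gamma)''$ is. Also $\rho(p)\rho(p-1)=(p-1)/(p-2)$. Thus convexity fails for some finitely supported $Y$ when $2<\nu<p-1$. By Theorem 3.1, it holds for every $Y$ when $\nu\ge p$ and $\nu>2$.

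## 6. Discussion and outlook

The principal subspace theorem reduces the space in which principal points must be sought. For spherical distributions satisfying (C) and $k\le p+1$, Theorem 4.1 gives a reduction of another kind. Once the $k-1$ free probabilities are chosen, the rest of the problem is convex. We have not optimized over the probabilities, so Corollary 4.2 does not by itself prove the conjecture of Tarpey (1998).

Both restrictions in Theorem 4.1 are used in its proof. For $k>p+1$, the squared distances must satisfy a rank constraint, which is not convex. For nonspherical $X$, the loss depends on the orientation of the points as well as on their distances. Theorem 3.1 and its corollaries have neither restriction.

Two further questions are left open. For the $t$ distribution we have not decided the range $p-1\le\nu<p$. For generators of bounded support, such as that of the uniform distribution inside an ellipsoid, we have proved convexity and the test (4.1), but not uniqueness.

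## REFERENCES

AURENHAMMER, F., HOFFMANN, F. and ARONOV, B. (1998). Minkowski-type theorems and least-squares clustering. *Algorithmica* **20** 61–76.

BERNTON, E., JACOB, P. E., GERBER, M. and ROBERT, C. P. (2019). On parameter estimation with the Wasserstein distance. *Inf. Inference* **8** 657–676.

BHATIA, R., JAIN, T. and LIM, Y. (2019). On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.* **37** 165–191.

BOBKOV, S. G. and LEDOUX, M. (2009). Weighted Poincaré-type inequalities for Cauchy and other convex measures. *Ann. Probab.* **37** 403–427.

BORELL, C. (1975). Convex set functions in $d$-space. *Period. Math. Hungar.* **6** 111–136.

BRASCAMP, H. J. and LIEB, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22** 366–389.

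CHEN, H.-B., HO, F.-H. and ISSA, V. (2026). Free energy of non-convex vector spin glasses. arXiv:2610.18744.

CORDERO-ERAUSQUIN, D. (2019). On matrix-valued log-concavity and related Prékopa and Brascamp–Lieb inequalities. *Adv. Math.* **351** 96–116. arXiv:1801.04862.

FLURY, B. (1990). Principal points. *Biometrika* **77** 33–41.

FLURY, B. (1993). Estimation of principal points. *J. Roy. Statist. Soc. Ser. C* **42** 139–151.

GELBRICH, M. (1990). On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Math. Nachr.* **147** 185–203.

GOU, Y. and LONG, C. (2026a). The optimal three-point quantizer of the standard Gaussian. arXiv:2611.36858.

GOU, Y. and LONG, C. (2026b). Sixteen-point quantizers of the standard Gaussian: symmetric codes and certified bounds. arXiv:2612.26563.

KHOT, S. and NAOR, A. (2009). Approximate kernel clustering. *Mathematika* **55** 129–165.

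MILMAN, E. and XU, B. (2025). Standard bubbles (and other Möbius-flat partitions) on model spaces are stable. Preprint.

MULGUND, A. (2026). Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087.

NGUYEN, V. H. (2014). Dimensional variance inequalities of Brascamp–Lieb type and a local approach to dimensional Prékopa's theorem. *J. Funct. Anal.* **266** 931–955.

POLLARD, D. (1982). A central limit theorem for $k$-means clustering. *Ann. Probab.* **10** 919–926.

RAUFI, H. (2013). Log concavity for matrix-valued functions and a matrix-valued Prékopa theorem. Preprint.

STRASSEN, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* **36** 423–439.

TARPEY, T. (1998). Self-consistent patterns for symmetric multivariate distributions. *J. Classification* **15** 57–79.

TARPEY, T. and FLURY, B. (1996). Self-consistency: a fundamental concept in statistics. *Statist. Sci.* **11** 229–243.

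TARPEY, T., LI, L. and FLURY, B. D. (1995). Principal points and self-consistent points of elliptical distributions. *Ann. Statist.* **23** 103–112.

VILLANI, C. (2009). *Optimal Transport: Old and New*. Springer, Berlin.

WIESEL, J. and ZHANG, E. (2023). An optimal transport-based characterization of convex order. *Depend. Model.* **11**.
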